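# The Complexity of Optimal Hybrid Tax Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tax authorities target audits with data that taxpayers can misreport. Hämäläinen, Ferraz and Castillo Ramos (2026) propose that the optimal policy then consists of class-specific audit cutoffs and one global verification frontier. When is this right, and can it be repaired where it fails? We work in their model, with a linear tax, a fixed budget, and data audits that cost any fixed fraction $r\in(0,1/5]$ of a profit audit. We prove that deciding whether the best frontier policy can be improved is NP-hard. Computing the minimal tax gap to inverse-polynomial accuracy is NP-hard even with a smooth positive density and a strictly decreasing enforcement index. With one instrument per report and no condition on the index, it is NP-hard to decide whether the data have any value. Conversely, when distributions are listed explicitly and both instruments may be combined, any fixed additive tolerance on the gap and the budget can be met in polynomial time.

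**Keywords:** *Profit audit, Data verification, Verification frontier, Enforcement index, Computational complexity.* **JEL codes:** C63, D82, H26.

## 1 Introduction

A tax authority that audits some classes of firms more heavily than others gives firms a reason to lie about their class. It must then divide its budget between auditing profits and verifying classifications.

Hämäläinen, Ferraz and Castillo Ramos (2026), henceforth HFC, offer a simple solution. Each class has a cutoff, and reports below it are profit-audited. Reports between that cutoff and a common *verification frontier* have their data verified. Both instruments run at the rate that deters fully. HFC's Lemma 1 states that such policies are without loss of generality. An *enforcement index* then determines how each class is treated.

A three-class example below shows that the lemma fails. One might hope to repair it, either by identifying the economies in which it holds or by finding a richer rule that is always optimal. This paper proves that neither repair can be carried out in polynomial time unless P = NP. We assume a linear tax and any fixed relative cost of data verification in $(0,1/5]$, which covers the positive costs in HFC's calibration.

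From a graph and an integer $K$, we build an economy in which a frontier policy is optimal exactly when the graph has no cut with at least $K$ edges. The construction works whether or not both instruments may be applied to one report. Up to an arbitrarily small tolerance, it also works with a smooth density of full support and a strictly decreasing index, the case that HFC analyze most fully.

The difficulty comes from partial verification. When low reports are verified at less than the deterrent rate, they define a concave tax schedule that is open to every firm. The slope of this schedule at each profit level is an audit rate shared across classes. The best slopes depend on which classes are profit-audited, and the best classes to audit depend on the slopes.

Two further results mark the limits. Under HFC's restriction to one instrument per report, and without a condition on the index, it is NP-hard to tell whether data are worth anything. In the other direction, for explicitly listed distributions, a policy combining both instruments can come within $\varepsilon$ of the minimal gap while overspending by $O(\varepsilon)$. It is computable in time polynomial in the economy and exponential in $1/\varepsilon^2$.

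### Illustrative example

Three classes have profits $0$, $0.6$ and $1.2$, and population shares $0.3$, $0.2$ and $0.5$. Tax liability equals profit, and detected evasion is fined at rate $\pi>1$. The budget pays for verifying the data of a share $0.3/\pi$ of firms.

The best frontier policy spends everything on the first class and sets the frontier at $0.6$. Its tax gap is $0.30$.

Now let the three classes declare $0$, $0.4$ and $0.8$. Verify their data with probabilities $2/(3\pi)$, $1/(2\pi)$ and $0$, and profit-audit every other report with probability $1/\pi$. The cost is unchanged.

No firm gains by deviating. A top firm that imitates a lower class pays $\frac23(1.2)=0.8$ or $0.4+\frac12(0.8)=0.8$. A middle firm that imitates the first class pays $0.4$. The tax gap falls to $0.24$.

Section 2 sets out the model. Section 3 treats frontier policies, and Section 4 treats general policies. Section 5 concerns the value of data, Section 6 reviews related work, and Section 7 concludes. The longer proofs are in Appendices A and B.

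## 2 Model

**Firms.** There is a unit mass of firms with private types $(y,d)\in[0,2]\times[0,1]$, where $y$ is profit and $d$ is the data class. The tax is linear, and we normalize it to $T(y)=y$. A firm submits a report $(x,c)$ with $0\le x\le y$.

**Audits.** The authority commits to probabilities $\alpha_Y(x,c)$ of a profit audit and $\alpha_D(x,c)$ of a data audit. These audits cost $\rho_Y$ and $\rho_D$, and $r=\rho_D/\rho_Y\in(0,1)$. A detected data mismatch triggers a profit audit at the additional cost $\rho_Y$.

**Penalties.** With penalty rate $\pi>1$, define the *intensities* $a=\pi\alpha_Y$ and $\beta=\pi\alpha_D$. The firm's *exposure* is $e=a+\beta\mathbf 1_{\{c\ne d\}}$, and it minimizes its expected payment $x+e(y-x)$. In units of $\rho_D/\pi$, the firm costs the authority
$$e/r+\beta. \tag{1}$$

We consider measurable policies under which best responses exist. Ties go to the highest declaration and then to truthful data. Our upper bounds on revenue hold under any tie-breaking rule.

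**The authority's problem.** The authority minimizes the tax gap $\mathbb E[y-x]$ subject to expected expenditure at most $B$. As in HFC, it announces a single policy, and fines do not count toward closing the gap. We compare the infimum of the gap over four sets of policies:

- $G^*$ allows all policies.
- $G^X$ allows *exclusive* policies, which satisfy $\alpha_Y\alpha_D=0$. HFC impose this restriction.
- $G^F$ allows *frontier* policies, which have $a=\mathbf 1_{\{x<y'(c)\}}$ and $\beta=\mathbf 1_{\{y'(c)\le x<\hat y\}}$ for cutoffs $y'(c)\le\hat y$.
- $G^A$ allows a single cutoff for all classes, with no data audits.

Thus $G^*\le G^X\le G^F\le G^A$.

**Economies.** In a *finite economy*, the classes are partitioned into finitely many intervals, called *groups*. The classes in a group share one profit distribution, consisting of finitely many atoms and a step density. All parameters are rational. Since a group contains a continuum of classes, it can be divided among treatments in any proportions.

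In a *smooth economy*, types have a positive $C^1$ density on the whole rectangle. Under our linear tax, HFC's enforcement index is the reciprocal of the hazard rate of $y$ given $d$.

## 3 Benchmark: Frontier policies

**Proposition 1 (The best frontier).** *In a finite economy, a feasible frontier policy with gap at most $G^F+\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* A class with cutoff $q$ declares $\mathbb E\min\{y,q\}$ and costs
$$\Pr(y<q)/r+\Pr(y\ge q)\mathbf 1_{\{q<\hat y\}}.$$
Round $\hat y$ and all cutoffs down to multiples of $\varepsilon/2$. No cost rises, and revenue falls by at most $\varepsilon/2$. For each grid value of $\hat y$, the best division of the groups among grid cutoffs is a linear program. ∎

## 4 Equilibrium: General policies

Call $M:[0,2]\to\mathbb R$ a *schedule* if it is concave and nondecreasing, with $M(0)=0$ and $M(y)\le y$. Its *verification curve* is the nonincreasing function
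$$\varphi_M(x)=\sup_{z>x}\frac{(M(z)-x)^+}{z-x}.$$
A frontier corresponds to $M(y)=\min\{y,\hat y\}$, whose curve drops from one to zero at $\hat y$.

**Lemma 1 (Verification curve).**

*(i) For every policy there are schedules $M$ and $P_d\le M$ such that firm $(y,d)$ pays $P_d(y)$. At its chosen report, $\min\{e,1\}$ is a supergradient of $P_d$ at $y$, and $a+\beta\ge\varphi_M(x)$. Its cost is therefore at least*
$$\max\{e/r,\ (1/r-1)e+\varphi_M(x)\}. \tag{2}$$

*(ii) Let $M$ be a piecewise linear schedule with slopes below one, and choose thresholds $u(d)$. Give report $(x,c)$ intensity $\varphi_M(x)$, as a profit audit if $x<M(u(c))$ and as a data audit otherwise. Under this exclusive policy, a firm with $M(y)\ge M(u(d))$ declares $M(u(d))$ and costs $\varphi_M(M(u(d)))$. Every other firm costs $M'(y+)/r$.*

*Proof.* (i) Let $P_d(z)$ be the infimum over all reports of $x+\min\{e,1\}(z-x)$. Define $M$ in the same way, with $a+\beta$ in place of $e$. Both are infima of nondecreasing lines, and both are schedules. Reports with $x>z$ or $e>1$ give values of at least $z$, so $P_d$ is the equilibrium payment.

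The chosen line touches $P_d$ at $y$, and the line through $(x,x)$ with slope $\min\{a+\beta,1\}$ lies above $M$. This gives the two properties. Bound (2) follows from (1) and $e\ge a$.

(ii) Every report costs the firm at least $M(y)$, except that a report $(x,d)$ with $x\ge M(u(d))$ costs it $x$. This settles the first case.

In the second case, the right tangent to $M$ at $y$ meets the diagonal at some $x\le M(y)$, where $\varphi_M(x)=M'(y+)$. The report $(x,d)$ is profit-audited and attains the payment $M(y)$. No higher declaration does so. ∎

### 4.1 Exact enforcement

It is NP-complete to decide, given a simple graph and an integer $K$, whether some bipartition of the vertices cuts at least $K$ edges (Garey, Johnson and Stockmeyer, 1976). Write $\mathrm{MC}$ for the size of the largest cut.

**Proposition 2 (Optimality of the frontier).** *Fix rational $\pi>1$ and $r\in(0,1/5]$. From a graph and an integer $K$, one can construct in polynomial time a finite economy, a budget, and an inverse-polynomial number $\varepsilon>0$ such that:*

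*(a) if $\mathrm{MC}<K$, then $G^*=G^X=G^F$;*

*(b) if $\mathrm{MC}\ge K$, then $G^*\le G^X\le G^F-\varepsilon$.*

*In each class, profits have a nondecreasing, possibly zero, density below a single atom at the top of their support.*

The atoms are not essential.

**Proposition 3 (Decreasing index).** *In the setting of Proposition 2, let $\zeta\in(0,\varepsilon/10)$. One can construct a budget and a smooth economy, in closed form, whose enforcement index is continuous and strictly decreasing in every class, such that:*

*(a) if $\mathrm{MC}<K$, then $G^*\ge G^F-\zeta$;*

*(b) if $\mathrm{MC}\ge K$, then $G^X\le G^F-\varepsilon+\zeta$.*

*Here $G^F$ is within $\zeta$ of its value in the finite economy. The construction takes time polynomial in the graph size and $\log(1/\zeta)$.*

**Corollary 1 (Limits of a characterization).** *Fix $\pi$ and $r$ as above.*

*(i) Computing $G^*$ or $G^X$ to inverse-polynomial accuracy is NP-hard, even for smooth economies with a strictly decreasing index.*

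*(ii) Unless NP = coNP, there is no system of polynomial-size certificates, checkable in polynomial time, that exist exactly for the finite economies in which a frontier policy is optimal.*

*Proof.* For (i), comparing an estimate of accuracy $\varepsilon/10$ with $G^F$ decides whether $\mathrm{MC}\ge K$. For (ii), such a certificate would prove $\mathrm{MC}<K$, which is a coNP-complete statement. ∎

Part (ii) covers any necessary and sufficient condition built from polynomially many multipliers of polynomial size and efficiently checkable inequalities.

The construction has three ingredients.

1. Two quite different policies are nearly tied. One is a frontier near $2/3$. The other has the schedule $M(y)\approx 2y/3$, as in the example.
2. The second schedule can bend within a narrow interval of top profits. The interval is cut into brackets, three for each vertex. In each bracket the authority is nearly indifferent over a range of slopes.
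3. Each edge supplies two groups of classes. Such a class is best either verified at a low declaration or profit-audited up to the top. The budget forces about half of them into each treatment.

Small differences between these groups' densities make the best combination of slopes and treatments a maximum cut. The size of that cut decides the tie.

### 4.2 Approximate enforcement

The margin $\varepsilon$ in Proposition 2 shrinks as the graph grows. With a fixed tolerance on both the gap and the budget, the problem becomes tractable.

**Proposition 4 (Approximation).** *Consider any finite economy and any $r\in(0,1)$. A policy with gap at most $G^*+\varepsilon$ and expenditure at most $B+\varepsilon\rho_Y/\pi$ can be computed in time $2^{O(1/\varepsilon^2)}$ times a polynomial in the input size. This policy need not be exclusive. For fixed $r\le1/5$, no algorithm with this guarantee is also polynomial in $1/\varepsilon$, unless P = NP.*

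## 5 Value of data

HFC recommend adopting a data system when its net value $G^A-G^X$ covers its fixed cost. If the index need not be monotone, even the sign of that value is hard to determine.

**Proposition 5 (Value of data).** *Fix rational $\pi>1$ and $r\in(0,1/5]$. In finite economies, it is NP-hard to distinguish $G^X=G^A$ from $G^X\le G^A-\varepsilon$ for inverse-polynomial $\varepsilon$. Unless P = NP, no polynomial-time algorithm approximates $G^A-G^X$ within any multiplicative factor.*

This is the only hardness result in the paper that relies on the restriction to exclusive policies.

## 6 Literature

Cutoff audits and their use across observable classes are studied by Scotchmer (1987) and Sánchez and Sobel (1993). Macho-Stadler and Pérez-Castrillo (2002) study auditing with signals. HFC introduce the manipulable classes and the two instruments used here. Our results contradict their Lemma 1, but not their Propositions 1–3 when these are read as statements about the best frontier policy.

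The gains from random auditing are known from Border and Sobel (1987) and Mookherjee and Png (1989). Lemma 1 adapts the concave payment schedules of Chander and Wilde (1998) to two instruments.

The closest complexity result is that of Ebrahimi and Franceschetti (2026). They show that allocating audits across features is NP-hard when agents can cheat through different, overlapping sets of features and inspection is capped. A budget matters in our proof too. Here, however, all firms have the same means of cheating, and classes differ only in a one-dimensional profit distribution.

Estornell, Das and Vorobeychik (2021) obtain hardness by encoding hard problems in a succinctly described prior or score. Our finite economies are listed explicitly. Das, Yu and Zhang (2026) give efficient algorithms for a model with one instrument and penalties that depend on the report rather than the true type.

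Daskalakis, Deckelbaum and Tzamos (2014) use hardness to limit characterizations of optimal multi-item pricing. In related pricing problems with one value and one class, a regularity condition restores posted prices (Fiat et al., 2016; Devanur et al., 2020). Proposition 3 shows that a decreasing index brings no such simplification here. Our encoding of a cut by pairs of opposite arcs follows Alon and Naor (2006).

## 7 Conclusion

The best frontier policy is easy to approximate, but it need not be optimal. With a linear tax and data audits costing at most a fifth of a profit audit, recognizing when it can be improved is NP-hard. A decreasing enforcement index does not make the optimum easy to compute.

The hard economies have small budgets and small margins, so the results limit exact characterizations and do not measure typical losses. The proof uses a single policy under a fixed budget. We leave open the complexity with public lotteries over policies, and for cost ratios above $1/5$.

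# Appendix

## A The reduction

### A.1 The economy

Let $\eta>0$ be a sufficiently small rational absolute constant. Throughout Appendix A, $O(\cdot)$ hides constants independent of $\eta$, $r$ and the graph. The graph has vertices $1,\dots,n$ and edge set $E$, and we may assume $1\le K\le|E|$. Set
$$N=3n,\qquad \omega=\frac1{12N^3|E|},\qquad \xi=\eta^4\omega,\qquad w=\xi^2,\qquad Z=1+w.$$
Divide $[1,Z)$ into equal brackets $W_1,\dots,W_N$, from left to right. For $j=0,\dots,N$, put
$$s_j=\frac{N-j}{3N},\qquad u_j=\frac{2-3s_j}{2-2s_j},\qquad p_j=\frac{1-2u_j/3}{4N}.$$
Let $f(\theta,u)=\theta(1-u)/(1-\theta u)$. Then $u_j\in[3/4,1]$, $f(2/3,u_j)=s_j$, and $\sum_jp_j\le1$.

Each edge gives two opposite *arcs*. For an arc $v=(i,i')$, define $q_v\in\mathbb R^N$ to equal $(1,-2,1)$ in positions $3i-2,3i-1,3i$. It equals $(-1,2,-1)$ in the three positions of $i'$, and zero elsewhere. Let
$$g_v(y)=\begin{cases}0,&y<3/4,\\ g,&3/4\le y<1,\\ g+\dfrac j{2N}-\dfrac{q_{vj}}{8N},&y\in W_j.\end{cases}$$
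Adjacent entries of $q_v$ differ by at most three, so $g_v$ is nondecreasing.

| Group | Mass | Profits |
|---|---|---|
| Zero | $\mu_0$ | $0$ |
| Middle | $1$ | $L$ |
| Peg $j$, for $j=0,\dots,N$ | $\eta p_j$ | $u_j$ |
| Unit | $\mu_1$ | $1$ |
| Large | $1/\xi$ | $Z$ |
| Arc $v$ | $\eta/(2\lvert E\rvert)$ | density $rg_v$ on $[0,Z)$, remaining mass at $Z$ |

We leave the masses unnormalized. *Cost* is the total of (1), and the budget is $\mu_0$. *Revenue* is $\xi$ times total declared profit. The total mass will be $(1+O(\xi))/\xi$, so revenue equals the mean declaration up to a factor $1+O(\xi)$.

To choose $g,L,\mu_0,\mu_1$, define
$$R_0(\theta,k)=\theta\Big[1+\xi\Big(L+\mu_1+\eta\sum_jp_ju_j\Big)+\xi\eta\Big(\tfrac34(1-k)+k\big(1-\tfrac{rg}4\big)\Big)\Big],$$
$$C_0(\theta,k)=\mu_0\theta+f(\theta,L)+\eta\sum_jp_jf(\theta,u_j)+\eta\Big[(1-k)f(\theta,\tfrac34)+\tfrac{kg\theta}4\Big].$$
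These approximate revenue and cost when the schedule has slope $\theta$ and a share $k$ of arc classes is profit-audited. Also set
$$Q(\lambda)=\frac1{4N}\sum_{j=0}^N(\lambda-s_j)^+,\qquad b_j=\frac{N-j+1}{4N},\qquad \Psi=\frac1N\sum_{j=1}^N\big(b_js_j-Q(s_j)\big).$$

For any $(L,g)$, let $\mu_0$ solve the linear equation
$$\mu_0=C_0(2/3,1/2). \tag{3}$$
Let $\kappa$ be $\partial_\theta C_0(2/3,1/2)$, evaluated at the provisional values $(L,g)=(2/3,2)$ and their $\mu_0$. Now fix
$$\mu_1=\frac13\Big(\kappa-\eta-\eta\frac{N+1}{4N}\Big),\qquad g=\frac{2+\kappa\xi}{1+\kappa\xi r}.$$
Writing $R_0^*=R_0(2/3,1/2)$, let $L$ solve the linear equation
$$R_F:=L\Big[1+\xi\Big(1+\mu_1+\eta\sum_jp_j+\eta\Big)\Big]=R_0^*+\frac{\eta w}\kappa\big(\Psi+(K-\tfrac12)\omega\big). \tag{4}$$
Finally, take $\mu_0$ from (3). All these numbers are rational and computable in polynomial time, and
$$L=\tfrac23+O(\xi),\qquad g=2+O(\xi),\qquad \mu_0=\tfrac65+O(\eta),\qquad \kappa=\tfrac{57}{25}+O(\eta).$$

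Write $\Lambda=\kappa R_0-C_0$, $\theta_1=\theta-2/3$ and $k_1=k-1/2$. The function $\Lambda(\cdot,1/2)$ is concave, because $f$ is convex in $\theta$. At $2/3$ it has value $\kappa R_0^*-\mu_0$ and derivative $O(\xi)$. The identity $g-\kappa\xi(1-rg)=2$ gives
$$\partial_k\Lambda=\eta\,\frac{3\theta}{8-6\theta}\,\theta_1,\qquad \partial_kC_0(2/3,k)=\eta\xi\,\frac{\kappa(1-rg)}6. \tag{5}$$

Consider the frontier policy with $\hat y=L$, cutoff $0$ for the zero group, and cutoff $L$ elsewhere. It costs $\mu_0$ and collects $R_F$. Any higher frontier costs at least $\mu_0+1$. Hence $R_F$ is the best frontier revenue.

### A.2 Slopes and cuts

Given shares $\sigma_v\in[0,1]$ for the arcs, let $k$ be their mean and put $U_j=\sum_v\sigma_vq_{vj}/(16N|E|)$. For measurable $\lambda:[1,Z)\to[0,1]$, define
$$\Phi(\sigma,\lambda)=\sum_{j=1}^N\int_{W_j}\big[(b_j+U_j)\lambda(y)-Q(\lambda(y))\big]\,dy.$$

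**Lemma 2 (Cuts).** *The maximum of $\Phi$ is $w(\Psi+\omega\,\mathrm{MC})$. It is attained with $k=1/2$ and a nonincreasing step function $\lambda\le1/3$.*

*Proof.* The convex function $Q$ has slope $b_j$ on $(s_j,s_{j-1})$. Its slope jumps by $1/(4N)\ge|U_j|$ at both ends of this interval. The integrand on $W_j$ is therefore maximized at one of the two ends, and these maximizers are nonincreasing in $j$. The maximum value is
$$b_js_j-Q(s_j)+U_j\,\frac{s_j+s_{j-1}}2+\frac{|U_j|}{6N}.$$
The third terms sum to zero, because the pattern $(1,-2,1)$ annihilates affine sequences.

Let $o_i$ be the sum of $\sigma_v$ over arcs leaving $i$, minus the sum over arcs entering $i$. Then $\sum_j|U_j|=\sum_i|o_i|/(4N|E|)$, and
$$\sum_i|o_i|=\max_{z\in\{\pm1\}^n}\sum_{v=(i,i')}\sigma_v(z_i-z_{i'})\le2\,\mathrm{MC}.$$
For equality, take a maximum cut. Set $\sigma_v=1$ on one arc of each edge and $\sigma_v=0$ on the other, directing all cut edges the same way across the cut. This choice has $k=1/2$. ∎

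Now let $\theta=2/3+O(\eta)$. Let $\hat M$ be a schedule that equals $\theta y$ on $[0,1]$, has slope $\lambda(y)$ on $[1,Z)$, and is constant thereafter. Write $\hat\varphi=\varphi_{\hat M}$ and $\hat m=\hat M(Z)$. Define
$$R=R_0(\theta,k)+\int_1^Z\lambda,$$
$$C=\mu_0\theta+\hat\varphi(\theta L)+\mu_1\hat\varphi(\theta)+\eta\sum_jp_j\hat\varphi(\theta u_j)+\eta(1-k)\hat\varphi\big(\tfrac{3\theta}4\big)+\frac\eta{2|E|}\sum_v\sigma_v\int_0^Zg_v\,d\hat M.$$

If $\lambda$ is a step function, Lemma 1(ii) implements these quantities. Give threshold $Z$ to a share $\sigma_v$ of arc group $v$, and threshold $3/4$ to the rest of it. Give every other group its own profit as its threshold. The cost is exactly $C$. Profit-audited firms with $y<1$ declare zero, so revenue is $R+O(\xi w)$.

**Lemma 3 (Expansion).** *We have $C=C_0(\theta,k)+O(w)$ and*
$$\kappa R-C\le\Lambda(\theta,k)+\eta\,\Phi(\sigma,\lambda)+O\big(w(|\theta_1|+|k_1|+\xi)\big).$$
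*If $\lambda\le1/3$, this holds with equality, up to the stated error.*

*Proof.* For $x\le\hat m$, the supremum defining $\hat\varphi(x)$ is attained in $[1,Z]$:
$$\hat\varphi(x)=\max_{1\le z\le Z}\frac{\hat M(z)-x}{z-x}. \tag{6}$$
For $x=\theta u$ with $u\le1$, the ratio equals $f+(z-x)^{-1}\int_1^z(\lambda-f)$, where $f=f(\theta,u)$. Since $\lambda$ is nonincreasing,
$$\hat\varphi(\theta u)=f(\theta,u)+\frac1{1-\theta u}\int_1^Z\big(\lambda-f(\theta,u)\big)^++O(w^2).$$
This proves the first claim. Up to the stated error, the integrals over $W_j$ enter $\kappa R-C$ with the following integrands:

- The large and unit groups together contribute $(\kappa-3\mu_1)\lambda=\eta\big(1+\frac{N+1}{4N}\big)\lambda$.
- The profit-audited arc classes contribute $-\eta\big(1+\frac j{4N}-U_j\big)\lambda$.
- The pegs contribute $-\eta Q(\lambda)$.

These add up to $\eta\Phi$. The middle group and the verified arc classes contribute nonpositive terms. If $\lambda\le1/3$, those terms lie within the error, because $f(\theta,L)=2/5+O(\eta)$ and $f(\theta,3/4)=1/3+O(|\theta_1|)$. ∎

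### A.3 A bound for all policies

**Lemma 4 (Upper bound).** *Let $0\le\delta\le\xi^3$. The revenue $\mathrm{Rev}$ of any policy with cost at most $\mu_0+\delta$ satisfies either $\mathrm{Rev}\le R_F+3\delta$ or*
$$\kappa\,\mathrm{Rev}\le\kappa R_0^*+\eta w(\Psi+\omega\,\mathrm{MC})+O(\xi^3/\eta^2).$$

*Proof.* Take $M$ from Lemma 1(i). Write $\varphi=\varphi_M$, $\theta=\varphi(0)=M'(0+)$, $x_L=M(L)$ and $m=M(Z)$.

If $m\le L+2\delta$, every firm declares at most $\min\{y,L+2\delta\}$, and the first alternative holds. Assume from now on that $m>L+2\delta$.

*Step 1: the initial slope is near $2/3$.* Applying (2) to the zero and middle groups gives
$$\mu_0\theta+\frac{m-x_L}{Z-x_L}\le\mu_0+\delta. \tag{7}$$
Since $\theta\ge x_L/L$, it follows that
$$0<m-L-2\delta\le(L-x_L)\Big[\frac{\mu_0(Z-x_L)}L-1\Big].$$
Hence $x_L<Z-L/\mu_0=4/9+O(\eta)$. Concavity gives $L<m\le Zx_L/L$. Therefore $x_L=4/9+O(\eta)$ and $m=2/3+O(\eta)$. Now (7) and $\theta\ge x_L/L$ give $\theta=2/3+O(\eta)$.

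*Step 2: straightening the schedule.* Let $\Delta=\theta-M(1)\ge0$. Define $\hat M(y)=\theta y$ on $[0,1]$ and $\hat M=M+\Delta$ on $[1,Z]$, and keep it constant thereafter. This schedule has the form used in Lemma 3, and $\hat M\ge M$ on $[0,Z]$. By (6),
$$\varphi(x)\ge\hat\varphi(x)-\frac\Delta{1-x}\qquad(x\le\hat m). \tag{8}$$

A firm with profit $u\le1$ declares at most $\theta u$. We obtain the following bounds.

- A middle firm costs at least $\hat\varphi(\theta L)-(9/5+O(\eta))\Delta$.
- A firm in peg $j$ costs at least $\hat\varphi(\theta u_j)-O(\Delta)$.
- A unit firm costs at least $(m-M(1))/(Z-M(1))\ge\hat\varphi(\theta)-O(w\Delta+w^2)$.
- A large firm declares at most $\hat m-\Delta$.

*Step 3: each arc class is dominated by a mixture of two treatments.* Fix a class in arc group $v$, with payment schedule $P$. Put
$$\bar x=P(Z),\qquad x_0=\tfrac{3\theta}4,\qquad t=\frac{(\bar x-x_0)^+}{\hat m-x_0}\in[0,1],\qquad \Pi(x)=\int_0^Zg_v\,d\min\{\hat M,x\}.$$
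The function $P-\min\{\hat M,\bar x\}$ is nonpositive on $[0,Z]$ and vanishes at both ends. Since $g_v$ is nondecreasing, integration by parts gives $\int_0^Z g_v\,dP\ge\Pi(\bar x)$.

We bound the cost of the class in two ways, using (2). First, charge $e/r$ to the firms below $Z$ and $\varphi(\bar x)$ to the atom, whose mass is at least $0.89$. Second, charge $(1/r-1)e+\varphi(\bar x)$ to every firm. By $r\le1/5$ and (8), the cost per unit mass is at least $\max\{\Gamma_1(\bar x),\Gamma_2(\bar x)\}-O(\Delta)$, where
$$\Gamma_1=0.89\,\hat\varphi+\Pi,\qquad \Gamma_2=\hat\varphi+0.8\,\Pi.$$

We claim that, for an absolute constant $\gamma>0$,
$$\max\{\Gamma_1(\bar x),\Gamma_2(\bar x)\}\ge(1-t)\hat\varphi(x_0)+t\,\Pi(\hat m)+\gamma\min\{t,1-t\}. \tag{9}$$
For $\bar x\le x_0$, this follows from the monotonicity of $\hat\varphi$.

On $[x_0,\hat m]$, the first two terms on the right form the chord from $\Gamma_2(x_0)$ to $\Gamma_1(\hat m)$. Both end values are $1/3+O(\eta)$, so the chord has slope $O(\eta)$. By (6), $\hat\varphi$ has slope $-1/(3(1-x)^2)+O(\eta)$. The slope of $\Pi$ is $2+O(\eta)$ below $\theta$, and at most $2.53$ above it. There are three ranges.

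- On $[x_0,0.52]$, $\Gamma_2$ minus the chord has slope above $0.1$.
- On $[0.665,\hat m]$, $\Gamma_1$ minus the chord has slope below $-0.1$.
- On $[0.52,0.665]$, let $\varphi_0(x)=(2/3-x)/(1-x)$. Up to $O(\eta)$, $\Gamma_1$ exceeds the chord by $\varphi_0(x)(2x-1.11)$, and $\Gamma_2$ exceeds it by $(2x-1)(\varphi_0(x)-0.2)$. The first expression is positive for $x>0.555$ and the second for $x<7/12$. Their maximum is thus bounded below by a positive constant.

This proves (9).

Next, the mean declaration in the class is at most
$$(1-t)x_0+t\big(1-\tfrac{rg}4\big)\theta+O\big(\min\{t,1-t\}+w\big). \tag{10}$$
For $t\le1/2$, this holds because all declarations are at most $\bar x\le x_0+O(t)$.

For $t>1/2$, the firms with $y\ge1$ have mass $1-rg/4$ and declare at most $\theta+w$. Almost every other firm declares $(P-yP')/(1-P')$, where $P'\le\theta$. The numerator is nonnegative, and
$$\int_0^1(P-yP')\,dy=2\int_0^1P\,dy-P(1)\le\theta-P(1)\le\hat m-\bar x+w=O(1-t+w).$$
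This proves (10).

Let $\sigma_v$ be the mean of $t$ in group $v$. Let $\tau$ be the mean of $\min\{t,1-t\}$ over all arc classes. With $R$ and $C$ defined from $\hat M$ and $\sigma$, Steps 2 and 3 give
$$\mathrm{Cost}\ge C-\big(\tfrac95+O(\eta)\big)\Delta+\gamma\eta\tau-O(w^2),\qquad \mathrm{Rev}\le R-\Delta+O(\xi\eta\tau+\xi w). \tag{11}$$

*Step 4: the budget fixes the share $k$.* Define
$$J(R,C)=\kappa R-(C-\mu_0)-\tfrac1{10}|C-\mu_0|.$$
This function decreases in $C$ at a rate between $0.9$ and $1.1$. The cost bound gives $J(\mathrm{Rev},\mathrm{Cost})\ge\kappa\,\mathrm{Rev}-1.1\delta$.

Substitute (11) into $J$. The terms in $\Delta$ have a negative total coefficient, since $57/25>1.1\cdot9/5$. So do the terms in $\tau$, since $\xi$ is small relative to $\gamma$. Hence
$$\kappa\,\mathrm{Rev}\le J(R,C)+O(\xi^3).$$

Put $X=C-\mu_0$. By Lemma 3, (3) and (5),
$$X=D_1\theta_1+\eta\xi D_2k_1+O(w),$$
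where $D_1=57/25+O(\eta)$ and $D_2=\kappa(1-rg)/6\in[1/5,1/2]$. Thus
$$\theta_1=-\eta\xi\,(D_2/D_1)\,k_1+O(|X|+w). \tag{12}$$

Lemmas 2 and 3, the concavity of $\Lambda(\cdot,1/2)$, and (5) show that $J(R,C)-\kappa R_0^*-\eta w(\Psi+\omega\,\mathrm{MC})$ is at most
$$\eta\,\frac{3\theta}{8-6\theta}\,\theta_1k_1+O\big(\xi|\theta_1|+w|k_1|+\xi^3\big)-\frac{|X|}{10}.$$
By (12) and $w=\xi^2$, this is at most
$$-\frac{\eta^2\xi}{30}k_1^2+O\big(\xi^2|k_1|+\xi^3\big)-\Big(\frac1{10}-O(\eta)\Big)|X|.$$
The last term is nonpositive. Maximizing the rest over $k_1$ gives $O(\xi^3/\eta^2)$. ∎

### A.4 Proofs of Propositions 2 and 5

*Proof of Proposition 2.* Note that $\xi^3/\eta^2=\eta^2w\omega$.

Suppose $\mathrm{MC}\le K-1$. By (4), the second alternative of Lemma 4 gives
$$\kappa(\mathrm{Rev}-R_F)\le-\tfrac12\eta w\omega+O(\eta^2w\omega)<0.$$
Hence, for $0\le\delta\le\xi^3$,
$$\mathrm{Cost}\le\mu_0+\delta\quad\Longrightarrow\quad\mathrm{Rev}\le R_F+3\delta. \tag{13}$$
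Taking $\delta=0$ proves (a).

Suppose $\mathrm{MC}\ge K$, and take the maximizer $(\sigma,\lambda)$ from Lemma 2. The cost $C$ is continuous in $\theta$ and equals $C_0(\theta,1/2)+O(w)$. Some $\theta=2/3+O(w)$ therefore gives $C=\mu_0$. At this value, $\Lambda(\theta,1/2)=\kappa R_0^*-\mu_0+O(\xi^3)$.

By Lemma 3 and (4), the corresponding exclusive policy satisfies
$$\kappa(\mathrm{Rev}-R_F)=\eta w\omega\big(\mathrm{MC}-K+\tfrac12\big)+O(\xi^3)\ge\tfrac14\eta w\omega.$$
After normalizing the masses, (b) holds with $\varepsilon=\eta w\omega/10=\eta^9\omega^3/10$. ∎

*Proof of Proposition 5.* Remove the zero group. Instead, spread a mass $r\mu_0$ of zero-profit firms evenly over the classes of the large group.

Consider an exclusive policy and one such class. If its zero-profit firms have exposure $e=a+\beta$, each costs at least $\theta/r$. Otherwise they report their data truthfully and face $\beta>0$, so $a=0$. In that case every firm in the class pays zero, declares zero, and costs at least $\theta$.

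Since $1/\xi\ge\mu_0$, these classes together cost at least $\mu_0\theta$. That is the only property of the zero group used in Lemma 4, whose proof counts no cost for the large group. Hence (13) still holds for exclusive policies when $\mathrm{MC}<K$.

The policy constructed for $\mathrm{MC}\ge K$ now profit-audits the zero-profit firms, at the same cost $\mu_0\theta$. The common cutoff $L$ costs $\mu_0$ and collects $R_F$, and no higher common cutoff is feasible. The two cases are therefore $G^X=G^A$ and $G^X\le G^A-\varepsilon$. ∎

## B Approximation and smoothing

Let $s\le1/4$ be the reciprocal of an integer, and put $h=s^2$. Divide $[0,2]$ into cells $[ih,(i+1)h)$, with the last cell closed.

A *ladder* is a nondecreasing sequence $X_i$ of multiples of $h$, one per cell, with $X_0=0$ and $X_i<ih$ for $i\ge1$. Its *rent* $V$ is the continuous function equal to $\nu_i(y-X_i)$ on cell $i$, where $\nu_i=1$ on the last cell. Continuity determines the other $\nu_i$. They are positive and nondecreasing, so $V$ is convex.

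A *grid policy* consists of a ladder for each class and a nondecreasing function $\psi$ from grid declarations to multiples of $s$ in $[0,1]$. They must satisfy
$$\psi(x)(z-x)\le V_d(z)\qquad\text{for all }x,z,d. \tag{14}$$
The policy gives report $(X_i,d)$ the intensities $a=1-\nu_i$ and $\beta=\nu_i-\psi(X_i)\ge0$. Every other report has $a=1$ and $\beta=0$. By convexity and (14), each firm reports its data truthfully and follows its ladder.

**Lemma 5 (Rounding).** *For every policy there is a grid policy with the following property. Whenever $y'\le y+h$, firm $(y,d)$ declares at most $2s$ less, and costs at most $3s/r$ more, than firm $(y',d)$ did under the original policy.*

*Proof.* Let $S_d(z)=z-P_d(z)$, extended beyond $2$ with slope one. Define $\chi_d(z)=z-S_d(z)/S_d'(z+)$ where $S_d(z)>0$, and $\chi_d(z)=z$ elsewhere. By convexity, $\chi_d$ is nondecreasing. It lies between the original declaration of type $(z,d)$ and $z$.

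Round $\chi_d((i+2)h)$ down to a multiple of $h$, subtract $s$, and call the result $X_i$. Allow negative values for now. Define $V_d$ as above, extending the last cell to infinity. For $z$ in cell $i$,
$$z-X_i\ge s/2,\qquad X_i\le\chi_d(z+s)-s.$$
The second inequality gives $V_d(z)\ge S_d(z+s)$ on the last cell. It also makes $S_d(z+s)/(z-X_i)$ nondecreasing on each cell. Downward induction over the cells then gives $V_d(z)\ge S_d(z+s)$ everywhere.

Suppose that $\ell\in[0,1]$, that the line $\ell(z-x)$ lies below $S_d$, and that $x'\ge x-s-h$. We claim that
$$(1-2s)\,\ell\,(z-x')\le V_d(z)\qquad\text{for all }z\ge0. \tag{15}$$
For $z-x'\ge s/2$, this follows from $V_d(z)\ge\ell(z-x'-h)$. On the range $0<z-x'<s/2$, the ratio $V_d(z)/(z-x')$ is decreasing, because $z-X_i\ge s/2$. The bound therefore extends to that range. For $z\le x'$ it is trivial.

Now replace the negative $X_i$ by zero, which yields a ladder. On the affected initial cells, $V_d$ becomes its chord from the origin. If all cells are affected, it becomes $V_d(z)=z$. In either case (15) remains true for $x'\ge0$.

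Let $\psi$ be the largest function with values in the $s$-grid that satisfies (14). It is nondecreasing. Take $y$ in cell $i$ and $y'\le y+h$, and let $x,e,a,\beta$ describe the original report of $(y',d)$. Then $X_i\ge x-s-h$, which proves the bound on declarations.

Apply (15) with $x'=X_i$ twice. Taking $\ell=1-\min\{e,1\}$ in class $d$ gives $1-\nu_i\le e+2s$. Taking $\ell=1-\min\{a+\beta,1\}$ in every class gives $1-\psi(X_i)\le a+\beta+3s$. The new cost is therefore
$$(1/r-1)(1-\nu_i)+1-\psi(X_i)\le e/r+\beta+3s/r.\qquad∎$$

*Proof of Proposition 4.* Choose $s\le\varepsilon/3$ of order $\varepsilon$. Ladders and functions $\psi$ are monotone sequences on grids of size $O(1/s^2)$, so there are $2^{O(1/s^2)}$ of each.

For every $\psi$, solve the linear program that divides each group among the ladders satisfying (14), with budget $B+\varepsilon\rho_Y/\pi$. By Lemma 5, the best solution has the stated guarantee.

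For the last claim, apply an algorithm with this guarantee to the economy of Proposition 2. By (13), a sufficiently small inverse-polynomial tolerance separates the two cases, despite the extra expenditure. ∎

*Proof of Proposition 3.* Let $H$ be the normalized economy of Proposition 2. Let $H'$ be any economy obtained from it by raising each profit that lies at an atom by at most $h$. Three facts hold.

1. The frontier policy of Appendix A.1 and the improving policy of Appendix A.4 have the same cost and revenue in $H'$ as in $H$.
2. By Lemma 5, any policy for $H'$ yields one for $H$ that loses at most $2s$ in declarations and adds at most $3s/r$ in cost per firm.
3. A frontier above $L+h$ still costs at least $\mu_0+1$ in unnormalized units.

We construct a smooth economy within total variation distance $h$ of such an $H'$. In each group, the hazard rate is nondecreasing and at most one below the atom $Y$. For a large integer $\Theta$, extend it by $\Theta$ on $[Y,2]$ and by zero to the left of $0$. Average it twice over $[y-\Theta^{-2},y]$, which makes it $C^1$ and keeps it nondecreasing. Then add
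$$\frac\Theta{\exp(\Theta(2-y))-1}.$$
This term is the strictly increasing hazard rate of the density proportional to $\exp(\Theta y)$ on $[0,2]$.

Let $d$ be uniform, with each group occupying an interval equal in length to its mass. Between adjacent groups, interpolate the hazard rates by a $C^1$ convex combination on a band of width $1/\Theta$.

Every class now has a strictly increasing hazard rate, and hence a continuous, strictly decreasing index. Its profit is the minimum of two independent variables, one for each summand of the hazard rate. The first has a $C^1$ density and a positive survival function, and the second has a positive smooth density. The joint density is therefore positive and $C^1$ on the closed rectangle.

The averaging changes each hazard rate by at most $2/\Theta$ in $L^1$. The total variation distance from some $H'$ is thus
$$O\big((N+|E|)/\Theta+\exp(-\Theta h)\big).$$
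This is below $h$ for $\Theta$ polynomial in the graph size and $1/h$.

Declarations are at most $2$, and a firm costs at most $3\pi/r$. Under any policy, the mean declaration and mean cost in the smooth economy are therefore within $2h$ and $3\pi h/r$ of those in $H'$. Raise the budget by $3\pi h/r$ per firm.

By fact 1, both constructed policies are feasible. By fact 3, the best frontier revenue changes by $O(h)$, as does mean profit. When $\mathrm{MC}<K$, fact 2 and (13) bound the revenue of every feasible policy by $R_F+O(\pi s/(r\xi))$. Taking $s$ to be a sufficiently small constant multiple of $r\xi^4\zeta/\pi$ keeps $\delta\le\xi^3$ in (13) and proves all the claims. ∎
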